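# Beyond Balanced Least Squares: When Non-Gaussian Input Noise Can Replace the Pilots

Claude

*Autonomous unpublished manuscript*

**Abstract**—Balanced Least Squares (BLS) improves on least squares (LS) by extracting one number, the residual variance, from the unobserved input noise. We ask how much more can be extracted when this noise is i.i.d. with a known non-Gaussian law. We consider a large number $m$ of inputs, with Gaussian measurement noise comparable in power to the input noise seen at the output. If the input noise has bounded moments of order $q>2$ in every direction, no estimator improves on the worst-case pilot-only error by more than a constant factor until the number of observations reaches $m^{3q/2}$, up to logarithms. For bounded kurtosis this is $m^6$. For sub-Gaussian noise, $e^{\Omega(m)}$ observations are needed. Both bounds hold for every law in the class and every pilot matrix. We match them, up to logarithmic factors and the constant in the exponential, by constructing laws under which the system can be estimated with weak pilots or none.

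**Keywords**—*Balanced Least Squares, Errors in Variables, Minimax Lower Bounds, Unlinked Regression, Waist Inequality.*

## I. INTRODUCTION: NOISY INPUTS AND BALANCED LEAST SQUARES

A system with unknown response $\mathbf h\in\mathbb R^m$ is observed through

$$y_t=(\mathbf x_t+\mathbf u_t)^T\mathbf h+n_t,\qquad t=1,\dots,N. \tag{1}$$

The pilots $\mathbf x_t^T$ are the rows of a known deterministic matrix $\mathbf X$. The unobserved vectors $\mathbf u_t$ are i.i.d. with a known law $P$, of mean zero and covariance $\mathbf{C_u}\succ\mathbf 0$. The $n_t$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$, and independent of the $\mathbf u_t$. In discriminatory channel estimation, for example, $\mathbf u_t$ is artificial noise intended to hide $\mathbf h$ from an eavesdropper [1].

After whitening and rescaling, we may take $\mathbf{C_u}=\mathbf I$ and $\sigma=1$. We study the responses

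$$\mathcal H=\{\mathbf h:1\le\|\mathbf h\|\le2\},$$

for which the two noises contribute comparably to the output. Define the pilot energy per input and the *pilot-only error* as

$$\mathcal E=\frac{\operatorname{trace}(\mathbf X^T\mathbf X)}{m},\qquad \delta_{\mathbf X}=\sqrt{\frac{m}{m+\mathcal E}}. \tag{2}$$

With orthogonal pilots, LS has mean square error $m(1+\|\mathbf h\|^2)/\mathcal E$ for every $P$. Using LS when $\mathcal E\ge m$, and $\hat{\mathbf h}=\mathbf 0$ otherwise, therefore gives mean square error at most $10\delta_{\mathbf X}^2$ on $\mathcal H$.

Vía and Santamaría [2] derived BLS as the maximum likelihood estimator for Gaussian $P$, and noted that it can be applied to other data. Its advantage comes from treating the input noise as a source of information about $\mathbf h$. Three observations lead us to ask how far this idea can go.

*Remark 1:* For Gaussian $P$, a model also studied in [3], [4], the Fisher information is $\mathbf X^T\mathbf X/v+2N\mathbf h\mathbf h^T/v^2$, where $v=1+\|\mathbf h\|^2$. The noise adds a term of rank one, because it reveals only $\|\mathbf h\|$.

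*Remark 2:* Other laws can reveal all of $\mathbf h$. With $\mathbf X=\mathbf 0$, model (1) is unlinked linear regression with a known covariate law. Identifiable examples and fixed-dimension asymptotics appear in [5], [6]. Lower bounds for the related shuffled model are given in [7] for Gaussian and uniform covariates. These results do not determine how many observations the most informative law needs as $m$ grows.

*Remark 3:* The closest general tools are entropy bounds for Gaussian location mixtures [8], [9], combined with the information inequality of [10]. They bound the information supplied by the noise by about $N^{1/(q+1)}$ under a $q$-th moment condition, and by order $\log^2N$ for sub-Gaussian tails. This points to thresholds near $m^{q+1}$ and $e^{c\sqrt m}$. We show that both true thresholds are larger.

We use two classes of zero-mean, identity-covariance laws. In each, the condition must hold for every unit vector $\boldsymbol\theta$:

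$$\mathcal P_q(K):\ \mathbb E|\mathbf u^T\boldsymbol\theta|^q\le K^q,\qquad\quad \mathcal P_{\rm sg}(K):\ \mathbb E\,e^{(\mathbf u^T\boldsymbol\theta)^2/K^2}\le2 .$$

The parameters $q>2$ and $K$ are fixed. Constants $c,C>0$ may change between occurrences. They, the constants in $O(\cdot)$, and the meaning of "$m$ large" depend only on $q$ and $K$. Logarithms are natural.

## II. LIMITS ON ANY IMPROVEMENT

In the following two results, the estimator may depend arbitrarily on $P$ and $\mathbf X$.

*Theorem 1:* Let $m$ be large and $N\le c\,m^{3q/2}/\log^{3q}m$. For every $P\in\mathcal P_q(K)$, every $\mathbf X$ and every estimator, some $\mathbf h\in\mathcal H$ satisfies

$$\Pr\big(\|\hat{\mathbf h}-\mathbf h\|>\delta_{\mathbf X}/3\big)\ge1/2 .$$

*Theorem 2:* Let $m$ be large and $N\le e^{cm}$. For every $P\in\mathcal P_{\rm sg}(K)$, every $\mathbf X$ and every estimator, some $\mathbf h\in\mathcal H$ satisfies

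$$\Pr\big(\|\hat{\mathbf h}-\mathbf h\|>\delta_{\mathbf X}/50\big)\ge1/2 .$$

### A. Separation of Pilots and Input Noise

Write $n_t=(e'_t+e_t)/\sqrt2$ with independent standard normal variables, and give the estimator both

$$v_t=\mathbf x_t^T\mathbf h+e_t'/\sqrt2,\qquad w_t=\sqrt2\,\mathbf u_t^T\mathbf h+e_t. \tag{3}$$

Since $y_t=v_t+w_t/\sqrt2$, it suffices to prove the bounds for these observations. The vectors $\mathbf v$ and $\mathbf w$ are independent given $\mathbf h$. Supplying additional samples of $\mathbf w$ can only help the estimator.

### B. Noise with Bounded Moments

We first bound the information in $\mathbf w$ about a Gaussian response. Short noise vectors produce outputs in a short interval, where little can be resolved. Long vectors produce widely spread outputs, but the moment condition makes two of them unlikely to be aligned, so their fine structure averages out. The use of two independent copies below goes back to work on typical projections [11].

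*Lemma 1:* Let $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_m)$, let $\mathbf a_1,\dots,\mathbf a_N$ be i.i.d., and let the $e_t$ be standard normal, all independent. Put $w_t=\mathbf a_t^T\mathbf g+e_t$. Suppose that $N$ is large, $m\le N$, $1\le L\le N$, and

$$N\,\mathbb E|\mathbf a^T\boldsymbol\theta|^q\le L^q\quad\text{for every unit }\boldsymbol\theta. \tag{4}$$

Then there is a function $W$ of these variables from which $\mathbf w$ can be recovered with probability at least $1-1/N$, and such that

$$I(\mathbf g;W)\le C\big(L\log^3N+\log^{17q+9}N\big).$$

*Proof:* Put $b=\lceil\log N\rceil$ and $J=30b$, and let $\varphi$ be the standard normal density. Fourier inversion gives $\|\varphi^{(j)}\|_\infty\le\sqrt{j!}$.

**Step 1: definition of $W$.** Let $s_\ell=2^\ell L$ for $\ell=0,1,\dots$, stopping at the first $s_\ell\ge N^3$. Assign $\mathbf a$ to class $0$ if $\|\mathbf a\|\le L$, and to class $\ell\ge1$ if $s_\ell/2<\|\mathbf a\|\le s_\ell$. There are $O(b)$ classes.

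Set $W_t=(\ell,w_t)$ if $\mathbf a_t$ has class $\ell$ and $|w_t|\le bs_\ell$. Otherwise let $W_t$ be an erasure symbol $\perp$. Since $\mathbb E\|\mathbf a\|^2\le mL^2\le N^3$,

$$\Pr(W_t=\perp)\le N^{-3}+2e^{-b^2/4}\le N^{-2}.$$

Thus $W=(W_1,\dots,W_N)$ has the recovery property.

Given $\mathbf g$, the $W_t$ are i.i.d. with density $\lambda/N$, where $\lambda(\perp)=N\Pr(W_t=\perp\mid\mathbf g)$ and

$$\lambda(\ell,w)=N\,\mathbb E_{\mathbf a}\big[\mathbf 1\{\mathbf a\text{ has class }\ell\}\,\varphi(w-\mathbf a^T\mathbf g)\big]\le N .$$

We use this formula for all real $w$.

**Step 2: reduction to approximation.** For a positive function $Q$ on the range of $W_t$, define

$$D(\lambda\|Q)=\int\Big(\lambda\log\frac\lambda Q-\lambda+Q\Big)\le\int\frac{(\lambda-Q)^2}{Q}.$$

As in [10], every finite family $\mathcal Q$ of such functions gives

$$I(\mathbf g;W)\le\log|\mathcal Q|+\mathbb E\min_{Q\in\mathcal Q}D(\lambda\|Q). \tag{5}$$

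To see this, compare the law of $W$ given $\mathbf g$ with the uniform mixture of the laws $(Q/Z_Q)^{\otimes N}$, where $Z_Q=\int Q$. Then use $N\log(Z_Q/N)\le Z_Q-N$.

Divide the range of class $0$ into $O(bL)$ intervals of length at most one. Divide the range of each class $\ell\ge1$ into $2b^7$ intervals of length $s_\ell/b^6$. On each interval, allow $Q$ to be any polynomial of degree at most $J$ with values in $[N^{-5},N^2]$.

This set of polynomials contains an $N^{-10}$-net, in the supremum norm, of size $e^{O(b^2)}$. Rounding to the net changes the interval's contribution to $D$ by at most one. Let $\mathcal Q$ be the product of these nets, with $Q(\perp)=1$. Then

$$\log|\mathcal Q|=O(b^3L+b^{10}). \tag{6}$$

The erasure contributes at most $\mathbb E\lambda(\perp)^2+1\le2$ to (5). On an interval of class $0$, the degree-$J$ Taylor polynomial of $\lambda$ at the midpoint has error at most $N2^{-J}\le1$. Adding $2$ to it gives an allowed $Q$ with contribution at most $9$.

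Now fix an interval $A$ of a class $\ell\ge1$, and drop $\ell$ from the notation. Its length is $\Delta=s/b^6$. Put

$$\bar\lambda=\mathbb E\lambda,\qquad \mu=\frac1\Delta\int_A\bar\lambda .$$

If $\mu\Delta<b^{17q}$, the choice $Q=1/\Delta$ has expected contribution at most $\mu\Delta\log(N\Delta)+1=O(b^{17q+1})$. In Steps 3 and 4 we therefore assume

$$\mu\Delta\ge b^{17q}. \tag{7}$$

**Step 3: the fine structure is small.** Let $\Pi$ be the orthogonal projection in $L^2(A)$ onto polynomials of degree at most $J$. The Legendre expansion bounds its kernel by $(J+1)^2/\Delta$. Markov's polynomial inequality then bounds the derivative of the kernel by $2(J+1)^4/\Delta^2$. We claim that

$$\mathbb E\int_A(\lambda-\Pi\lambda)^2\le(4L/s)^q\mu\Delta+N^{-10}. \tag{8}$$

Write $f_{\mathbf a}(w)=\varphi(w-\mathbf a^T\mathbf g)$. With $\mathbf a'$ an independent copy of $\mathbf a$, the left side equals

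$$N^2\,\mathbb E_{\mathbf a,\mathbf a'}\Big[\mathbf 1\{\text{both are in the class}\}\ \mathbb E_{\mathbf g}\big\langle(1-\Pi)f_{\mathbf a},f_{\mathbf a'}\big\rangle\Big].$$

Call a pair *aligned* if $|\mathbf a^T\mathbf a'|>\|\mathbf a\|\|\mathbf a'\|/2$. The projection of $\mathbf a'$ on the direction of $\mathbf a$ then exceeds $s/4$ in absolute value. By (4), for fixed $\mathbf a$ this has probability at most $(4L/s)^q/N$. Since $0\le f_{\mathbf a}\le1$, the inner product is at most $\frac12\int_A(f_{\mathbf a}+f_{\mathbf a'})$. By symmetry, aligned pairs contribute at most $(4L/s)^q\mu\Delta$.

For any other pair, $p(w,w')=\mathbb E_{\mathbf g}f_{\mathbf a}(w)f_{\mathbf a'}(w')$ is a bivariate normal density with covariance at least $(1+s^2/8)\mathbf I$. For fixed $w'$, it is a normal density of variance at least $1+s^2/8$, multiplied by a number at most one. Its degree-$J$ Taylor polynomial in $w$ therefore has error at most $2^{-J}$ on $A$. Consequently,

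$$\Big|\mathbb E_{\mathbf g}\big\langle(1-\Pi)f_{\mathbf a},f_{\mathbf a'}\big\rangle\Big|=\Big|\int_A\big[(1-\Pi)p(\cdot,w')\big](w')\,dw'\Big|\le\Delta\big(1+(J+1)^2\big)2^{-J}\le N^{-12}.$$

This proves (8).

**Step 4: the approximation stays positive.** We show that, with probability at least $1-N^{-2}$,

$$|\Pi\lambda-\mu|\le\mu/2\quad\text{on }A. \tag{9}$$

Put $\eta=\Delta/b^5$. The function $\bar\lambda$ is a positive mixture of centered normal densities of variance at least $s^2/4$. Hence $|(\log\bar\lambda)'|\le8b/s$ on $[-2bs,2bs]$. Within distance $\eta$ of $A$, it follows that $\bar\lambda=\mu(1+O(b^{-5}))$.

Let $\kappa:\mathbb R\to[0,1]$ be $(1/\eta)$-Lipschitz and supported within distance $\eta$ of $A$. Define

$$\Phi(\mathbf g)=\Big(\int\kappa^q\lambda\Big)^{1/q}=\Big(N\,\mathbb E_{\mathbf a,e}\big[\mathbf 1\{\mathbf a\text{ is in the class}\}\,\kappa(\mathbf a^T\mathbf g+e)^q\big]\Big)^{1/q}.$$

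By Minkowski's inequality and (4), $\Phi$ has Lipschitz constant at most $L/\eta\le b^{11}$. Gaussian concentration gives $|\Phi-\mathbb E\Phi|\le b^{12}$ except with probability $2e^{-b^2/2}$. It also gives $|\mathbb E\Phi-(\mathbb E\Phi^q)^{1/q}|\le Cb^{11}$. Since $\mathbb E\Phi^q=\int\kappa^q\bar\lambda\le2\mu\Delta$, outside the exceptional event (7) yields

$$\Big|\int\kappa^q(\lambda-\bar\lambda)\Big|\le Cb^{12}(\mu\Delta)^{1-1/q}\le Cb^{-5}\mu\Delta .$$

There are $b^5$ initial subintervals $B$ of $A$ whose lengths are positive multiples of $\eta$. For each, apply this estimate to

$$\kappa_-=\min\{1,\operatorname{dist}(\cdot,B^c)/\eta\},\qquad \kappa_+=\max\{0,1-\operatorname{dist}(\cdot,B)/\eta\}.$$

These functions bracket $\mathbf 1_B$ and differ from it on sets of length at most $2\eta$. With probability at least $1-N^{-2}$, we obtain $|\int_B(\lambda-\mu)|\le Cb^{-5}\mu\Delta$ for all these $B$. Because $\lambda\ge0$, the estimate extends to every initial subinterval.

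Integration by parts against the kernel of $\Pi$ now gives $|\Pi(\lambda-\mu)|\le CJ^4b^{-5}\mu\le\mu/2$. This proves (9).

**Step 5: summation.** Choose $Q=\Pi\lambda$ when (9) holds, and $Q=1/\Delta$ otherwise. Both choices are allowed, since $N^{-4}\le\mu\le N$. The second costs at most $N\log(N\Delta)+1$ and is used with probability at most $N^{-2}$. By (8), the expected contribution of $A$ is at most $2(4L/s)^q\Delta+1$.

Summing over all intervals that satisfy (7) gives

$$\sum_{\ell\ge1}4bs_\ell(4L/s_\ell)^q+O(b^8)=O(bL+b^8).$$

The other intervals and the rounding contribute $O(bL+b^{17q+9})$. Together with (5) and (6), this proves the lemma. ∎

*Proof of Theorem 1:* Draw $\mathbf h=\sqrt{2/m}\,\mathbf g$, which lies in $\mathcal H$ with probability $1-o(1)$. Extend $\mathbf w$ to the largest length $N$ permitted by the theorem. Lemma 1 applies to (3) with

$$\mathbf a=2\mathbf u/\sqrt m,\qquad L=2KN^{1/q}/\sqrt m .$$

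For sufficiently small $c$, it gives $I(\mathbf h;W)\le m/16$.

Feed the estimator with $\mathbf v$ and the version of $\mathbf w$ recovered from $W$. This changes its success probability by at most $1/N$. Let $S$ be the event $\|\hat{\mathbf h}-\mathbf h\|\le\delta_{\mathbf X}/3$.

Consider the reference law $\Pr_0$ under which $W$ and $(\mathbf h,\mathbf v)$ keep their marginals but are independent. Under this law, $\mathbf h$ given $(\mathbf v,W)$ is Gaussian with precision $(m/2)\mathbf I+2\mathbf X^T\mathbf X$. The determinant of this matrix is at most $(2(m+\mathcal E))^m$. A ball of radius $r$ has volume at most $(2\pi er^2/m)^{m/2}$, so

$$\Pr\nolimits_0(S)\le(2e/9)^{m/2}\le e^{-m/4}.$$

The divergence of the true law from $\Pr_0$ is $I(\mathbf h,\mathbf v;W)=I(\mathbf h;W)$. Data processing therefore gives

$$\Pr(S)\le\frac{I(\mathbf h;W)+\log2}{m/4}\le\frac14+o(1).$$

Hence some $\mathbf h\in\mathcal H$ has success probability below $1/2$. ∎

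### C. Sub-Gaussian Noise

Here the law of $w_t$ is determined, to accuracy $1/N$, by $O(\log N)$ moments. Counting their bits would lose another factor $\log N$. We instead find many responses whose moments agree exactly, using the following result.

*Waist theorem (Gromov [12]; see also [13]):* Let $1\le k<d-1$, and let $f:S^{d-1}\to\mathbb R^k$ be continuous. There is a fiber of $f$ whose geodesic $\varepsilon$-neighborhood, for every $\varepsilon>0$, has measure at least that of the $\varepsilon$-neighborhood of an equatorial $S^{d-1-k}$.

*Proof of Theorem 2:* Choose a subspace of dimension $d=\lceil m/2\rceil$ on which $\|\mathbf X\mathbf z\|^2\le2\mathcal E\|\mathbf z\|^2$. Fix $\mathbf h_0$ of norm $3/2$, and put $r=\delta_{\mathbf X}/12$. For every unit vector $\boldsymbol\theta$ in the subspace, $\mathbf h=\mathbf h_0+r\boldsymbol\theta$ lies in $\mathcal H$. Apply the waist theorem to

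$$f(\boldsymbol\theta)=\big(\mathbb E(\mathbf u^T\mathbf h)^j\big)_{j=1}^k,\qquad k=\lfloor d/8\rfloor .$$

For uniform $\boldsymbol\theta$, the squared norm of its first $k$ coordinates has mean $k/d\le1/8$. By Markov's inequality, the $\pi/6$-neighborhood of the equator has normalized measure at least $1/2$. The same is therefore true for some fiber.

Take a maximal $\pi/6$-separated subset of this fiber. The caps of radius $\pi/3$ around its points cover the neighborhood, and each has measure at most $e^{-d/8}$. We obtain at least $e^{m/16}/2$ responses, at mutual distances greater than $r/2$, for which the first $k$ moments of $\mathbf u^T\mathbf h$ coincide.

Consider any two of them. Sub-Gaussianity gives $\mathbb E|\mathbf u^T\mathbf h|^k\le(C\sqrt k)^k$. By Taylor's formula, the characteristic functions of $\sqrt2\,\mathbf u^T\mathbf h$ differ at frequency $\omega$ by at most $2(C|\omega|/\sqrt k)^k$. This is at most $2^{1-k}$ for $|\omega|\le c\sqrt k$. At higher frequencies, the noise $e_t$ supplies the factor $e^{-\omega^2/2}$.

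Fourier inversion shows that the two densities $p,p'$ of $w_t$ satisfy $\|p-p'\|_\infty\le Ce^{-c_1m}$ for some $c_1>0$. Both have second moment at most $9$. Their total variation distance is thus at most

$$\inf_{R>0}\big(R\|p-p'\|_\infty+9/R^2\big)\le Ce^{-2c_1m/3}.$$

For $N\le e^{c_1m/3}$, we may therefore replace $\mathbf w$ by a sample generated from one fixed response in the collection. Every success probability changes by $o(1)$.

Now draw $\mathbf h$ uniformly from the collection. Only $\mathbf v$ remains informative, and

$$I(\mathbf h;\mathbf v)\le\mathbb E\|\mathbf X(\mathbf h-\mathbf h_0)\|^2\le2\mathcal Er^2\le m/72 .$$

An error of at most $\delta_{\mathbf X}/50<r/4$ identifies $\mathbf h$. By Fano's inequality, this has probability at most

$$\frac{m/72+\log2}{m/16-\log2}+o(1)<\frac12 .\qquad∎$$

### D. Further Comments

*Remark 4:* For Gaussian $P$, the laws of $w_t$ on the fiber coincide exactly, so Theorem 2 holds for every $N$. In the original setting of BLS, no estimator beats $\delta_{\mathbf X}$ uniformly on $\mathcal H$ by more than a constant factor.

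*Remark 5:* Theorem 1 cannot be deduced from the moments of the output alone. Take $m$ positions spaced by a large multiple of $\sqrt{\log N}$. Once $N$ exceeds $m^{q+1}$ by a polylogarithmic factor, a scalar law with bounded $q$-th moment can put mass $3\log m/N$ at each position of any chosen subset. Its noisy samples then convey $m$ bits. Steps 3 and 4 reach the larger exponent $3q/2$ by using the fact that all output laws are projections of one law $P$.

## III. MATCHING EXAMPLES

Call $\mathbf X$ *weak* if $\|\mathbf x_t\|\le1$ for all $t$ and $\mathcal E\le m^2$. This includes $\mathbf X=\mathbf 0$. Weak pilots have $\delta_{\mathbf X}\ge(m+1)^{-1/2}$, so an error of $1/m$ improves on $\delta_{\mathbf X}$ by an unbounded factor. The probability bounds below are uniform in $\mathbf h$ and $\mathbf X$ as $m\to\infty$.

### A. Gaussian Noise with Rare Impulses

*Theorem 3:* Suppose that $K^q$ exceeds the $q$-th absolute moment of $\mathcal N(0,1)$. For large $m$, there are a law $P\in\mathcal P_q(K)$ and a polynomial-time estimator with the following property. If $\mathbf X$ is weak, $\mathbf h\in\mathcal H$, and

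$$N\ge C(m\log m)^{3q/2}\log^2m,$$

then $\|\hat{\mathbf h}-\mathbf h\|\le1/m$ with probability $1-o(1)$.

Each impulse direction will have its own set of amplitudes. The resulting pattern identifies the direction among the unlabelled outputs, in the spirit of superimposed codes [14].

*Lemma 2:* Let $M$ be large, $k=\lceil C\log M\rceil$ and $T=128Mk$. There are integers $t_{ij}\in(T,2T]$, for $i\le M$ and $j\le k$, such that the following holds for every $\boldsymbol\gamma\in\mathbb R^M$. Put $\Omega=\{t_{ij}\gamma_i:i\le M,\ j\le k\}$. At most $2^{-11}M$ indices $i$ with $|\gamma_i|\ge4$ admit a number $\gamma_i'$ satisfying

$$|\gamma'_i|\ge4,\qquad|\gamma_i'-\gamma_i|>1/T,\qquad\operatorname{dist}(t_{ij}\gamma'_i,\Omega)\le1\ \text{ for all }j. \tag{10}$$

*Proof:* Draw the $t_{ij}$ independently and uniformly. Fix a set $B$ of $r=\lceil2^{-11}M\rceil$ indices. Fix also $\boldsymbol\gamma,\boldsymbol\gamma'$ satisfying $|\gamma_i|\ge4$ and the first two conditions of (10) on $B$.

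First expose all the *true points* $t_{ij}\gamma_i$ with $i\notin B$. Then expose the remaining $rk$ integers one at a time. Each step produces a true point $t_{ij}\gamma_i$ and a *false point* $t_{ij}\gamma'_i$, more than one unit apart. Call the step a *collision* if either point is within distance $2$ of an earlier point.

There are at most $2Mk$ earlier points, and each causes a collision for at most four values of $t_{ij}$. The conditional probability of a collision is therefore at most $8Mk/T=1/16$.

Suppose that every false point is within distance $1$ of a true point. If a false point comes from a step without collision, that true point must come from a later step, which is a collision. Two such false points are more than $2$ apart, so they cannot share a true point. Hence at least half of the steps are collisions. This has probability at most $2^{rk}16^{-rk/2}=2^{-rk}$.

The last condition of (10) depends on $(\boldsymbol\gamma,\boldsymbol\gamma')$ only through the signs of the $2M^2T^2$ affine functions $t\gamma'_i-t'\gamma_{i'}\pm1$ on $\mathbb R^{2M}$. These have at most $(4M^2T^2+1)^{2M}$ sign patterns. Take a union bound over $B$ and over one eligible pair for each pattern. For sufficiently large $C$, the failure probability is $o(1)$. ∎

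*Proof of Theorem 3:* Use exactly $N=\lceil C_1(m\log m)^{3q/2}\log^2m\rceil$ observations, with $C_1$ chosen below.

**Directions.** Take $M/2$ independent standard Gaussian vectors and their negatives, where $M$ is a sufficiently large constant multiple of $m$. Call them $\mathbf f_1,\dots,\mathbf f_M$, and let $\mathbf F$ have rows $\mathbf f_i^T$. They can be fixed so that, for every $\mathbf z\ne\mathbf 0$:

(a) $\|\mathbf F\mathbf z\|\le2\sqrt M\|\mathbf z\|$;

(b) at least $M/2$ indices satisfy $|\mathbf f_i^T\mathbf z|\ge\|\mathbf z\|/2$;

(c) at most $2^{-11}M$ indices satisfy $|\mathbf f_i^T\mathbf z|<2^{-12}\|\mathbf z\|$.

Property (a) is the standard norm bound for Gaussian matrices. For (b) and (c), slabs have VC dimension $O(m)$, so their empirical frequencies have expected uniform error $O(\sqrt{m/M})$ [15, Ch. 8]. The corresponding Gaussian probabilities are above $0.6$ and below $2^{-12}$.

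**The law.** Take the integers of Lemma 2, and put $\nu=10\sqrt{\log N}$. Let $\mathbf u$ equal the impulse

$$2^{15}\nu\,t_{ij}\mathbf f_i\quad\text{with probability}\quad\frac{6T\log m}{t_{ij}N}.$$

These impulses have total probability $o(1)$. They contribute zero to the mean, because $\sum_i\mathbf f_i=\mathbf 0$. For $p\in\{2,q\}$ and unit $\boldsymbol\theta$, property (a) bounds their contribution to $\mathbb E|\mathbf u^T\boldsymbol\theta|^p$ by

$$\frac{6k\log m}{N}\big(2^{17}\nu T\sqrt M\big)^p\le\frac{C(m\log m)^{3p/2}\log^2m}{N}.$$

This is $o(1)$ for $p=2$, and at most $C/C_1$ for $p=q$.

With the remaining probability, draw $\mathbf u\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, choosing $\boldsymbol\Sigma$ so that the overall covariance is exactly $\mathbf I$. Then $\|\boldsymbol\Sigma-\mathbf I\|=o(1)$. Thus $P\in\mathcal P_q(K)$ when $C_1$ is sufficiently large.

---

**Algorithm 1** Estimation from rare impulses.

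**Input:** Outputs $y_t$, directions $\mathbf F$, integers $t_{ij}$ and scale $\nu$.

1. Form $\mathcal Y=\{y_t/(2\nu):t\le N\}$.
2. For each $i$, find $\hat\gamma_i$ with $|\hat\gamma_i|\ge4$ and $\operatorname{dist}(t_{ij}\hat\gamma_i,\mathcal Y)\le1/2$ for all $j$. If there is none, set $\hat\gamma_i=0$.
3. Return a minimizer $\hat{\mathbf h}$ of $\|2^{-14}\hat{\boldsymbol\gamma}-\mathbf F\mathbf z\|_1$ over $\mathbf z$.

---

Step 2 intersects $k$ unions of $N$ intervals, which can be done by sorting. Step 3 is decoding by linear programming [16]. Both take polynomial time.

**Accuracy.** Put $\boldsymbol\gamma=2^{14}\mathbf F\mathbf h$. The probability that some impulse never occurs is at most $Mk/m^3=o(1)$. We also have $|\mathbf x_t^T\mathbf h|\le2$. By Gaussian tail bounds, with probability $1-o(1)$ both of the following hold:

- Every point of $\Omega$ is within $1/2$ of $\mathcal Y$.
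- Every point of $\mathcal Y$ is within $1/2$ of $\Omega\cup\{0\}$.

If $|\gamma_i|\ge4$, the true value therefore passes the test in Step 2. Any value that passes satisfies the last condition of (10), since its multiples are far from zero. By (c) and Lemma 2, $|\hat\gamma_i-\gamma_i|\le1/T$ outside a set $B$ of at most $2^{-10}M$ indices.

For $\mathbf z=\hat{\mathbf h}-\mathbf h$, optimality in Step 3 and the triangle inequality give

$$\|\mathbf F\mathbf z\|_1-2\|(\mathbf F\mathbf z)_B\|_1\le2^{-13}M/T .$$

By (b), $\|\mathbf F\mathbf z\|_1\ge M\|\mathbf z\|/4$. By (a) and Cauchy–Schwarz, $\|(\mathbf F\mathbf z)_B\|_1\le M\|\mathbf z\|/16$. Hence $\|\mathbf z\|\le2^{-10}/T\le1/m$. ∎

### B. A Sub-Gaussian Mixture

In the second example, the variances of the mixture components label the coordinates of $\mathbf h$.

*Theorem 4:* For large $m$, there are a mixture $P\in\mathcal P_{\rm sg}(2)$ of $m+1$ Gaussians and an estimator with the following property. If $\mathbf X$ is weak, $\mathbf h\in\mathcal H$ and $N\ge e^{Cm}$, then $\|\hat{\mathbf h}-\mathbf h\|\le e^{-m}$ with probability $1-o(1)$.

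*Proof:* For $0\le i,j\le m$, put $\omega_i=\sqrt{m+i}$ and $\tau_j=0.9+j/(5m)$. For $V\in[1/2,5]$, define

$$G_{ij}(V)=\frac{\omega_i}{m+1}\,e^{-\omega_i^2(1+\tau_jV)/2}.$$

This matrix is the product of a diagonal matrix with entries at least $e^{-Cm}$ and the Vandermonde matrix with nodes $z_i=e^{-(m+i)V/(10m)}$. The nodes lie in $[e^{-1},1]$ and satisfy $|z_i-z_{i'}|\ge c|i-i'|/m$. The coefficients of the $i$-th Lagrange polynomial therefore have absolute sum at most

$$\frac{2^m(m/c)^m}{i!\,(m-i)!}\le(4e/c)^m .$$

Hence $\|\mathbf G(V)^{-1}\|\le e^{C_0m}$ for an absolute constant $C_0$. Set $\varepsilon=e^{-(C_0+2)m}$, and suppose that $N\ge\varepsilon^{-4}$.

Let $\mathbf d_1,\dots,\mathbf d_m$ be the standard basis, and let $\mathbf d_0=-\sum_{j\ge1}\mathbf d_j$. Define

$$\boldsymbol\Sigma=\mathbf I-\frac{\varepsilon^2}{m+1}\sum_{j=0}^m\mathbf d_j\mathbf d_j^T,\qquad P=\frac1{m+1}\sum_{j=0}^m\mathcal N(\varepsilon\mathbf d_j,\tau_j\boldsymbol\Sigma).$$

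The $\tau_j$ have average one, so $P$ has mean zero and covariance $\mathbf I$. Every unit projection of a component has variance at most $1.1$ and mean $o(1)$. Thus $\mathbb E\,e^{(\mathbf u^T\boldsymbol\theta)^2/4}\le0.45^{-1/2}+o(1)<2$.

Write $V=\mathbf h^T\boldsymbol\Sigma\mathbf h$ and $\tilde h_j=\mathbf d_j^T\mathbf h$. Then

$$\mathbb E\sin\big(\omega(\mathbf u^T\mathbf h+n)\big)=\frac1{m+1}\sum_{j=0}^m\sin(\omega\varepsilon\tilde h_j)\,e^{-\omega^2(1+\tau_jV)/2}. \tag{11}$$

From the observations, compute

$$\hat V=\frac1N\sum_ty_t^2-1,\qquad \beta_i=\frac1{\varepsilon N}\sum_t\sin(\omega_iy_t).$$

The pilot terms $\mathbf x_t^T\mathbf h$ have root mean square at most $2m^{3/2}N^{-1/2}$. With these terms removed, Chebyshev's inequality puts all the empirical averages within $mN^{-1/2}$ of their means, with probability $1-O(1/m)$. Using (11), $|\sin x-x|\le|x|^3$ and $N^{-1/2}\le\varepsilon^2$, we obtain

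$$|\hat V-V|+\|\boldsymbol\beta-\mathbf G(V)\tilde{\mathbf h}\|\le m^{O(1)}\varepsilon .$$

Both $V$ and $\hat V$ then lie in $[1/2,5]$, where $\mathbf G$ is $m^{O(1)}$-Lipschitz. Therefore

$$\|\mathbf G(\hat V)^{-1}\boldsymbol\beta-\tilde{\mathbf h}\|\le m^{O(1)}e^{C_0m}\varepsilon\le e^{-m}.$$

Coordinates $1,\dots,m$ of $\mathbf G(\hat V)^{-1}\boldsymbol\beta$ give the required estimate. ∎

## IV. CONCLUSIONS

Unobserved input noise can reveal the whole system response, well beyond the variance used by BLS, but the number of observations this requires depends strongly on its tails. For responses in $\mathcal H$, weak pilots, and $K$ large enough for the examples above, the most informative law first beats the pilot-only error by an unbounded factor at the following sample sizes.

| Input noise | Observations |
|---|---|
| Bounded $q$-th moments, $q>2$ | $m^{3q/2}$, up to logarithms |
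| Sub-Gaussian | $e^{\Theta(m)}$ |
| Gaussian | Never |

The lower bounds also hold for arbitrary pilots. The results are asymptotic in $m$, and the constants have not been optimized. The exact logarithmic factors, the constant in the exponential, and intermediate classes such as sub-exponential noise remain open.
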